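# The Minimal Number of Adjustable Parameters of a Differentiable Adaptive Controller Under Semi-PE Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—A plant with $m$ inputs and $p$ regressor entries has $pm$ matched unknown parameters. If the regressor is semi-persistently exciting (s-PE) with rank $r<p$ and a constant nullspace, only $rm$ combinations of them act on the plant. We ask how many parameters a controller must adjust when that nullspace is unknown. Regressors are assumed bounded and Lipschitz. Controllers are continuous, differentiable in the error and the adjusted states, and have bounded gains and signals. Filters driven by the regressor alone are not counted. For tracking that is exponential uniformly over the s-PE class, we prove that: 1) the minimum is the least rank of a trivial bundle containing the bundle of indistinguishable parameters; 2) it equals $pm$ if $m\le r$; 3) if $m>r$, an explicit filter-free law with $r(p+m-r)$ parameters is within a factor of two of the minimum, and attains it exactly when an explicit integer is odd; 4) if $r=1$ and $p=m\notin\{2,4,8\}$, the minimum is one plus the immersion dimension of the projective space $\mathbb{RP}^{p-1}$.

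**Index Terms**—Adaptive control, semi-persistent excitation, indistinguishable parameters, controller order, characteristic classes.

## I. Introduction

**Position of the Problem in Adaptive Control.** An adaptive controller usually contains one integrator for each unknown parameter. This is natural under persistent excitation (PE), when every parameter affects the plant. Without PE, many parameter values produce the same motion, and the controller need not tell them apart. One may then hope for a smaller controller.

**Preview and Background.** Marino and Tomei [1], [2] obtained exponential convergence to parameters that are indistinguishable from the true ones when the regressor excites only a subspace. Glushchenko and Lastochkin [3] developed this idea for multi-input plants with matched uncertainty, allowing finitely many changes of the regressor rank and nullspace. Related results use batch least squares [4], composite learning [5] and partial excitation [6]. These laws keep an estimate of full size. The PE decomposition of [7] gives a regressor of reduced size, once a basis of the excited subspace has been chosen. Low rank of the true parameter matrix is used in [8] to improve regret bounds. Here the true matrix is arbitrary, and low rank comes from the regressor.

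**Motivation.** The law of [3] adjusts $pm$ numbers, although its target lies in a space of dimension $rm$. That space depends on the unknown nullspace. The law also clips eigenvalues discontinuously, and [3] names the removal of this step as a goal. Together these observations suggest a question that we have not found in the literature:

*How many parameters must a continuous controller adjust to work for every s-PE regressor of rank $r$?*

In general the answer is neither $rm$ nor $pm$. For $r=1$, a plant with $p=m=8$ needs exactly 8 parameters, while a plant with $p=m=9$ needs exactly 16.

**Contribution and organization of the paper.** For the regressors of Definition 1 and the controllers and goals of Section III, the contributions are as follows.

- **C1.** For $m>r$, a filter-free law with $r(p+m-r)$ parameters ensures exponential tracking for every rank up to $r$. It tolerates finitely many changes of the rank, nullspace and parameters.
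- **C2.** The minimal number of parameters of a differentiable controller is identified, for all $p,m$ and $r<p$, with an embedding number of a vector bundle. For $r=1$, a minimal controller reproduces the transients of the full gradient law exactly.
- **C3.** This number is found within a factor of two in all cases, and exactly in several infinite families. The main lower bounds also hold for Lipschitz controllers that ensure only uniform convergence.

The algebraic and topological tools are known. The matrix construction behind C1 appears in the theory of rank-metric codes [9] and of transitive matrix spaces [10]. In [10] it is shown to be minimal among complex linear spaces. The parity condition is used for real linear spaces of matrices in [11], [12]. Bounding the size of a continuous encoder by the Borsuk–Ulam theorem is an idea of [13], and we use a parametrized form of that theorem [14]. Farber, Tabachnikov and Yuzvinsky [15] found the immersion dimension in a motion planning problem. What is new here is the reduced adaptive law, and the proof that these invariants govern nonlinear time-varying controllers in closed loop.

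Section II collects the facts that we cite. Sections III and IV contain the problem and the results. Section V gives examples, Section VI concludes, and the proofs are in the Appendix.

**Notation and Definition.** Vectors carry the Euclidean norm, and matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}X^\top Y$ and its norm. The adjoint of a linear map $\mathcal A$ is $\mathcal A^*$. The Grassmannian $\mathbb G_r$ is the set of orthogonal projectors of rank $r$ in $\mathbb R^p$. It is a closed connected manifold of dimension $r(p-r)$.

**Definition 1.** Fix $\alpha,\beta,T>0$. The class $\mathcal S_r$ consists of the $\beta$-Lipschitz signals $\Psi:[0,\infty)\to\mathbb R^p$ with $\|\Psi\|\le\beta$ for which some $\Pi\in\mathbb G_r$ satisfies
$$
\Pi\Psi(t)=\Psi(t),\qquad \int_t^{t+T}\Psi\Psi^\top d\tau\ge\alpha\Pi\qquad\forall t\ge0. \tag{1}
$$

This is s-PE with constant rank and nullspace, as in [3, Theorem 1], together with a regularity bound. We assume throughout that $\mathcal S_p$ contains some signal $\psi_0$. This holds for all large $\beta$, with entries $\psi_{0i}(t)=\sqrt{2\alpha/T}\,\sin(2\pi it/T)$. It follows that
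$$
\Pi\psi_0\in\mathcal S_r\qquad\forall\,\Pi\in\mathbb G_r. \tag{2}
$$

## II. Preliminaries

Under (1), matrices $\theta,\theta'\in\mathbb R^{p\times m}$ give the same signal $\theta^\top\Psi$ if and only if $\Pi\theta=\Pi\theta'$. They are then called *indistinguishable*. The estimates in [3] converge to $\Theta=\Pi\theta$, which belongs to
$$
E_\Pi=\{X\in\mathbb R^{p\times m}:\ \Pi X=X\}.
$$
These spaces form a vector bundle $E$ of rank $rm$ over $\mathbb G_r$, the *bundle of indistinguishable parameters*. It is the sum of $m$ copies of the tautological bundle $U$, whose fibre at $\Pi$ is the range of $\Pi$.

**Definition 2.** $N(p,m,r)$ is the least $d$ for which there are linear maps $\mathcal A_\Pi:\mathbb R^{p\times m}\to\mathbb R^d$, continuous in $\Pi\in\mathbb G_r$, with $\mathcal A_\Pi$ injective on $E_\Pi$. Equivalently, it is the least rank of a trivial bundle containing $E$.

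We use five known facts. Cohomology has coefficients in $\mathbb Z_2$ unless stated otherwise, and $w=\sum w_i$ is the total Stiefel–Whitney class.

**I.** [16] Let $S(E)$ and $\mathbb P(E)$ be the sphere and projective bundles of $E$, and let $b=rm$. Let $y\in H^1(\mathbb P(E))$ be the class of the double cover $S(E)\to\mathbb P(E)$. Then $H^*(\mathbb P(E))$ is free over $H^*(\mathbb G_r)$ with basis $1,y,\dots,y^{b-1}$, and $\sum_{i=0}^b w_i(E)y^{b-i}=0$.

**II.** [17] The Schubert classes $\sigma_\nu$, of degree $|\nu|$, form a basis of $H^*(\mathbb G_r)$. Here $\nu$ runs over Young diagrams with at most $r$ rows and $p-r$ columns. One has $w(U)^{-1}=\sum_{j=0}^{p-r}\sigma_{(j)}$. The product $\sigma_{(j)}\sigma_\nu$ is the sum of the classes obtained by adding $j$ boxes to $\nu$, no two in one column.

**III.** [18, §12], [19, §38] Let $E'$ be a bundle of rank $b'>q$ over a closed connected manifold of dimension $q\ge2$. It has $b'-q+1$ independent sections if and only if an obstruction class $o_q$ vanishes. For even $q$, $o_q=w_q(E')$. For odd $q$, the class $o_q$ has twisted integer coefficients, satisfies $2o_q=0$, and reduces modulo 2 to $w_q(E')$. Also, a stably trivial bundle of rank greater than $q$ over this manifold is trivial [16].

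**IV.** [15, Theorem 12], [20] Let $\iota(p)$ be the least dimension of a Euclidean space in which $\mathbb{RP}^{p-1}$ immerses. Call a continuous map $h:\mathbb R^p\times\mathbb R^p\to\mathbb R^d$ nonsingular if $h(as,a'c)=aa'h(s,c)$ for all real $a,a'$, and $h(s,c)\ne0$ whenever $s,c\neq0$. For $p\notin\{1,2,4,8\}$, the least $d$ admitting such a map is $\iota(p)+1$.

**V.** [21] For $m=2^{4a+c}\cdot(\text{odd})$ with $0\le c\le3$, let $\rho(m)=8a+2^c$. If $p\le\rho(m)$, the Hurwitz–Radon construction gives a bilinear map $h:\mathbb R^p\times\mathbb R^m\to\mathbb R^m$ with $\|h(s,z)\|=\|s\|\|z\|$. Conversely, if the sum of $m$ copies of $U$ over $\mathbb{RP}^{p-1}$ is trivial, then $p\le\rho(m)$.

## III. Problem Statement

As in [3], consider the plant and reference model
$$
\dot x=Ax+B(u-\theta^\top\Psi),\qquad \dot x_{ref}=A_{ref}x_{ref}+BK_rz_{cmd}.
$$
Here $A$ and $B\in\mathbb R^{n\times m}$ are known, $B$ has rank $m$, and $A_{ref}=A+BK_x$ is Hurwitz. The matrix $\theta\in\mathbb R^{p\times m}$ is unknown, with $\|\theta\|\le\theta_{max}$ and $\theta_{max}>0$. Let $P$ solve $A_{ref}^\top P+PA_{ref}=-Q$ with $Q=Q^\top>0$. For $u=K_xx+K_rz_{cmd}+v$, the error $e=x-x_{ref}$ obeys
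$$
\dot e=A_{ref}e+B\big(v-\theta^\top\Psi(t)\big). \tag{3}
$$
The regressor is treated as a measured signal. If it depends on $x$, our estimates apply along those solutions on which it belongs to the stated class. From now on $1\le r<p$.

A *controller with $d$ adjustable parameters* is a system
$$
\dot\zeta=f_0(t,\zeta,\Psi),\qquad \dot\xi=f(t,\zeta,\Psi,\xi,e),\qquad v=g(t,\zeta,\Psi,\xi,e) \tag{4}
$$
with $\xi\in\mathbb R^d$ and fixed initial states. The filter state $\zeta$ may have any finite dimension and is not counted. Every state driven by the error is counted. The controller is *filter-free* if $\zeta$ is absent.

The controller is *Lipschitz* if:

- $f_0,f,g$ are continuous, and $f_0$ is locally Lipschitz in $\zeta$;
- on each bounded set of $(\zeta,\Psi,\xi,e)$, the maps $f,g$ are Lipschitz in $(\xi,e)$ with a constant independent of $t$.

It is *differentiable* if, in addition, the partial derivatives of $f,g$ in $(\xi,e)$ exist and are continuous in all arguments.

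Two goals are considered. Each must hold for all $\Psi\in\mathcal S_r$ and $\|\theta\|\le\theta_{max}$.

**G1 (uniform tracking).** For $e(0)=0$, the solutions exist for all time, $\zeta,\xi,e$ have a common bound, and $\sup_{\Psi,\theta}\|e(t)\|\to0$ as $t\to\infty$.

**G2 (exponential tracking).** G1 holds, and there are common constants $C,\lambda>0$ such that, for every $e(0)$,
$$
\|e(t)\|\le C\exp(-\lambda t)\big(\|e(0)\|+\|\theta\|\big). \tag{5}
$$

Let $d_{uni}$ be the least $d$ of a Lipschitz controller that achieves G1. Let $d_{exp}$ be the least $d$ of a differentiable controller that achieves G2. Then $d_{uni}\le d_{exp}$, and the aim is to find these numbers.

## IV. Main Result

For a linear map $\mathcal A:\mathbb R^{p\times m}\to\mathbb R^d$ and gains $\gamma>0$, $\kappa\ge0$, consider the law
$$
\dot\xi=-\gamma\,\mathcal A(\Psi e^\top PB),\qquad \hat\theta=\mathcal A^*\xi,\qquad v=\hat\theta^\top\Psi-\kappa\|\Psi\|^2B^\top Pe. \tag{6}
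$$
The last term is the nonlinear damping used in [3]. When $\mathcal A$ is the identity, (6) is the full gradient law. In fact $\mathcal A$ only needs to be injective on $E_\Pi$.

**Proposition 1.** *Let $0<c_1\le c_2$. There are $C,\lambda>0$ with the following property. Suppose that $\Psi\in\mathcal S_{r'}$, $1\le r'\le p$, has projector $\Pi$, and that*
$$
c_1\|X\|^2\le\|\mathcal AX\|^2\le c_2\|X\|^2\qquad\forall X\in E_\Pi. \tag{7}
$$
*Then, for every $\theta$, every solution of (3), (6) satisfies, with $Z=\Pi\hat\theta-\Theta$,*
$$
\|e(t)\|+\|Z(t)\|\le C\exp(-\lambda(t-s))\big(\|e(s)\|+\|Z(s)\|\big),\qquad t\ge s, \tag{8}
$$
$$
\|\xi(t)-\xi(s)\|\le \frac{\sqrt{c_2}}{c_1}\,\|Z(t)-Z(s)\|. \tag{9}
$$

A single map can serve all nullspaces. Let $\ell_k$ be the number of entries of a $p\times m$ matrix on the antidiagonal $i+j=k$. Following [9], [10], define
$$
(\mathcal H_rX)_{k,s}=\sum_{i+j=k}i^{\,s}X_{ij},\qquad 2\le k\le p+m,\quad 0\le s<\min\{r,\ell_k\}. \tag{10}
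$$

**Proposition 2.** *The kernel of $\mathcal H_r$ contains no nonzero matrix of rank at most $r$. The number $D$ of components of $\mathcal H_r$ is $r(p+m-r)$ if $m>r$, and $pm$ otherwise.*

**Theorem 1.** *The filter-free law (6) with $\mathcal A=\mathcal H_r$ adjusts $D$ parameters. It satisfies (8), with common constants, for all $\theta$ and all $\Psi\in\mathcal S_1\cup\dots\cup\mathcal S_r$. For these regressors:*

1. *$\hat\theta$ converges exponentially to a matrix indistinguishable from $\theta$;*
2. *a bounded disturbance added to (3) leaves $e$ and $\xi$ bounded;*
3. *with $\xi(0)=0$, the law achieves G2.*

*Suppose instead that $\Psi$ is bounded and piecewise continuous, and that these premises hold only after finitely many switches of $\theta$, the rank or the nullspace. Then (8) and items 1 and 2 hold after the last switch.*

For $r=1$, the estimate $\hat\theta$ is a Hankel matrix with $p+m-1$ free entries. The law uses neither $\Pi$ nor the excitation level.

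The converse rests on the next inequality. It says that a small error forces different elements of $E_\Pi$ to be stored in different controller states.

**Proposition 3.** *Let a Lipschitz controller achieve G1. There is $K$ such that the following holds for every $\Pi\in\mathbb G_r$. Take $\Psi=\Pi\psi_0$, zero initial error, and $\theta,\theta'\in E_\Pi$ of norm at most $\theta_{max}$. Then the corresponding solutions satisfy, for all $t\ge0$,*
$$
\|\theta-\theta'\|\le K\Big(\|\xi(t)-\xi'(t)\|+\max_{[t,t+T]}\|e-e'\|\Big). \tag{11}
$$

**Theorem 2.** *For all $m\ge1$ and $1\le r<p$,*
$$
d_{exp}=N(p,m,r).
$$
*For $r=1$, the minimum is attained by a filter-free controller. On $\mathcal S_1$, this controller produces exactly the same $e(t)$ and $v(t)$ as the full gradient law started from $\hat\theta(0)=0$.*

To evaluate the minimum for $m>r$, introduce the integer
$$
\Delta=\prod_{i=1}^{r}\prod_{j=1}^{p-r}\frac{m-r+i+j-1}{i+j-1}. \tag{12}
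$$
It counts plane partitions in an $r\times(p-r)\times(m-r)$ box. For $r=1$ it equals $\binom{p+m-2}{p-1}$.

**Theorem 3.** *Let $1\le r<p$.*

*(a) If $m\le r$, then $d_{uni}=d_{exp}=pm$.*

*(b) If $m>r$, then*
$$
r\max\{p,m\}\le d_{uni}\le d_{exp}\le r(p+m-r).
$$
*If $\Delta$ is odd, both minima equal $r(p+m-r)$. If $\Delta$ is even, both are strictly smaller.*

*(c) If $r=1$ and $p=m$, then*
$$
d_{uni}=d_{exp}=\begin{cases}p,&p\in\{2,4,8\},\\ \iota(p)+1,&\text{otherwise.}\end{cases}
$$

*(d) If $r=1$, then $d_{exp}=m$ if and only if $p\le\rho(m)$.*

The proofs of all statements of this section are in the Appendix.

Thus rank deficiency saves parameters if and only if the rank is smaller than the number of inputs. In cases (a) and (c), and in case (b) with odd $\Delta$, a minimal controller is filter-free. The stated number is then also the minimal total order of (4).

The odd case occurs for infinitely many $m$ at each $p$ and $r$. Indeed, if $m-r$ is divisible by some $2^k\ge p$, the numerator and denominator of each factor in (12) contain the same power of two.

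**Remark 1.** The assumptions on the controller matter. Sliding modes and gains that grow without bound are excluded. So is a discontinuous choice of an orthonormal basis $V_1$ of the range of $\Pi$, which would allow $\mathcal AX=V_1^\top X$ with $rm$ parameters. Knowing $\Pi$ does not help a controller that depends on it continuously: the proofs are unchanged if $\Pi$ is included in $\zeta$. Uniformity in G1 is also used. We make no claim about convergence for each regressor separately.

**Remark 2.** Choosing among several controllers divides the cost without removing it. Let finitely many closed sets cover $\mathbb G_r$, and let a Lipschitz controller with $d_i$ parameters achieve G1 for $\Pi$ in the $i$th set. Then $\sum d_i$ obeys the lower bounds on $d_{uni}$ in Theorem 3(a)–(c). To see this, extend each map (A3) continuously to $S(E)$, take its odd part, and concatenate the results. This gives an odd map without zeros, which is all that those bounds use.

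**Remark 3.** Unlike the law of [3], the law of Theorem 1 needs an upper bound on the rank. We do not claim first-order parameter transients or an assignable rate for it, and the constants in (8) depend on the dimensions.

## V. Numerical Examples

The examples are exact calculations rather than simulations.

**Case 1. One input.** The experiments in [3] include $\Psi=[\cos10t,\,-5\cos10t]^\top$, for which $p=2$ and $m=r=1$. One parameter suffices for this particular direction. Over all directions, $E$ is the Möbius bundle, and Theorem 3(a) shows that two are needed.

**Case 2. Two inputs.** Let $p=m=2$, $r=1$ and $z=B^\top Pe$. Take
$$
\hat\theta=\begin{bmatrix}\xi_1&\xi_2\\ \xi_2&-\xi_1\end{bmatrix},\qquad
\dot\xi=-\gamma\begin{bmatrix}\Psi_1z_1-\Psi_2z_2\\ \Psi_1z_2+\Psi_2z_1\end{bmatrix}.
$$
This is (6) with $\mathcal A$ given by complex multiplication, which is isometric on matrices of rank one. By (A1) below, on $\mathcal S_1$ and from zero initial estimates, these two parameters give the same tracking error as the four of the full gradient law.

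**Case 3. Larger plants with $p=m$.** The table combines Theorem 3 with the immersion data in [15]. For the last two rows, $\Delta=175$ and $\Delta=2\,760\,615$.

| $p=m$ | $r$ | Known nullspace, $rm$ | Minimum | Theorem 1 | Full law, $pm$ |
|---|---|---|---|---|---|
| 3 | 1 | 3 | **4** | 5 | 9 |
| 5 | 1 | 5 | **8** | 9 | 25 |
| 8 | 1 | 8 | **8** | 15 | 64 |
| 9 | 1 | 9 | **16** | 17 | 81 |
| 16 | 1 | 16 | **23** | 31 | 256 |
| 5 | 2 | 10 | **16** | 16 | 25 |
| 9 | 2 | 18 | **32** | 32 | 81 |

## VI. Conclusion and Future Work

For differentiable controllers and uniform exponential tracking over $\mathcal S_r$, the number of adjustable parameters is fixed by the topology of the bundle of indistinguishable parameters. An explicit law is always within a factor of two of the minimum, and a parity test decides when it is minimal. A numerical formula for all dimensions would include a solution of the immersion problem for real projective spaces.

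Two questions are left open. One is whether $d_{uni}=d_{exp}$ always holds. The other is whether the minimum can be attained without a regressor filter when $r\ge2$ and $\Delta$ is even.

## Appendix

*Proof of Proposition 1.* The map $X\mapsto\Pi X$ is the orthogonal projection onto $E_\Pi$. Hence $GX=\Pi\,\mathcal A^*\mathcal AX$ is self-adjoint on $E_\Pi$, and (7) gives $c_1I\le G\le c_2I$. By (1), $(\hat\theta-\theta)^\top\Psi=Z^\top\Psi$ and $\Psi e^\top PB\in E_\Pi$. Therefore
$$
\dot e=A_{ref}e+B\big(Z^\top\Psi-\kappa\|\Psi\|^2B^\top Pe\big),\qquad \dot Z=-\gamma\,G(\Psi e^\top PB). \tag{A1}
$$
Also $\dot\xi=\mathcal AG^{-1}\dot Z$, which proves (9).

Exponential stability of systems of this form is classical [22]. We include an argument that gives common constants. The function $V=e^\top Pe+\gamma^{-1}\langle Z,G^{-1}Z\rangle$ is uniformly equivalent to $\|e\|^2+\|Z\|^2$. Since $\langle Z,\Psi e^\top PB\rangle=e^\top PBZ^\top\Psi$, the cross terms cancel and
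$$
\dot V\le-e^\top Qe. \tag{A2}
$$
It suffices to find a common $\delta<1$ with $V(t+T)\le\delta V(t)$.

Suppose there is none. After shifting time and rescaling, we obtain a sequence of admissible systems and solutions with $V_j(0)=1$ and $V_j(T)\to1$. On $[0,T]$, the functions $e_j,Z_j,\Psi_j$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to $e,Z,\Psi$, and $\Pi_j\to\Pi$.

By (A2), $e\equiv0$. By (A1), $Z$ is then a constant element of $E_\Pi$, and $V_j(0)=1$ gives $\|Z\|^2\ge\gamma c_1$. The integral form of the first equation in (A1) gives $BZ^\top\Psi\equiv0$, so $Z^\top\Psi\equiv0$. But (1) passes to the limit and yields $\int_0^T\|Z^\top\Psi\|^2d\tau\ge\alpha\|Z\|^2>0$. This contradiction proves (8). ∎

*Proof of Proposition 2.* The sum $\sum_k\max\{\ell_k-r,0\}$ counts the positions $(i,j)$ for which $(i+r,j-r)$ is also a position. It therefore equals $(p-r)\max\{m-r,0\}$. Subtracting this from $pm$ gives $D$.

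Let $\mathcal H_rX=0$ with $X\ne0$, and let $k$ be the smallest index of a nonzero antidiagonal. Suppose this antidiagonal has $q\le r$ nonzero entries. Then the equations with $s=0,\dots,q-1$ form an invertible Vandermonde system for these entries, which forces them to vanish.

So there are nonzero entries at positions $(i_a,k-i_a)$ with $i_1<\dots<i_{r+1}$. In the submatrix $(X_{i_a,\,k-i_c})_{a,c}$, the entries with $a<c$ lie on earlier antidiagonals and vanish. The submatrix is triangular with nonzero diagonal, so $\operatorname{rank}X>r$. ∎

*Proof of Theorem 1.* The unit-norm matrices of rank at most $r$ form a compact set. By Proposition 2, $\mathcal H_r$ has no zero on it. Hence (7) holds with common constants for all projectors of rank at most $r$, and Proposition 1 gives (8).

By (8) and (9), $\xi$ converges exponentially and $\Pi\hat\theta\to\Pi\theta$. With $\xi(0)=0$ we have $Z(0)=-\Pi\theta$, so (8) and (9) give G2.

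A bounded disturbance enters the uniformly exponentially stable linear system (A1) additively. Thus $e$ and $Z$ stay bounded, and (9) remains valid. Finally, before the last switch the closed loop is affine with bounded coefficients. Its solution therefore reaches that time, and the preceding argument applies afterwards. ∎

*Proof of Proposition 3.* The two runs share $\Psi$ and hence $\zeta$. By G1, all arguments of $f$ and $g$ other than $t$ stay in one bounded set, so a single Lipschitz constant applies.

Let $\eta$ be the bracket in (11). Grönwall's inequality gives $\|\xi-\xi'\|\le K_1\eta$ on $[t,t+T]$, and then $\|v-v'\|\le K_2\eta$ there. Here and below the constants do not depend on $t,\Pi,\theta,\theta'$.

Put $h=(\theta-\theta')^\top\Psi$, and let $B^\dagger$ be a left inverse of $B$. From (3),
$$
h=v-v'-B^\dagger\big(\dot e-\dot e'-A_{ref}(e-e')\big).
$$
Thus $H(\tau)=\int_t^\tau h$ satisfies $\|H\|\le K_3\eta$ on $[t,t+T]$. Both $\|h\|$ and, almost everywhere, $\|\dot h\|$ are at most $\beta\|\theta-\theta'\|$. Using (1), $\theta-\theta'\in E_\Pi$ and integration by parts, we get
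$$
\alpha\|\theta-\theta'\|^2\le\int_t^{t+T}\|h\|^2d\tau
=(H^\top h)(t+T)-\int_t^{t+T}H^\top\dot h\,d\tau
\le K_3\eta\,\beta(1+T)\|\theta-\theta'\|.
$$
This is (11). ∎

*Proof of Theorem 2.*

**Step 1: necessity.** Let a differentiable controller with $d$ parameters achieve G2. Write $\xi(t;\Pi,\theta)$ for its state when $\Psi=\Pi\psi_0$ and $e(0)=0$. These regressors are admissible by (2). The right-hand sides are continuous and solutions are unique, so the closed-loop state depends continuously on $(t,\Pi,\theta)$.

Since $\zeta$ does not depend on $\theta$, the pair $(\xi,e)$ is differentiable in $\theta$. Fix $t$ with $KC\exp(-\lambda t)<1$, where $C,\lambda$ are from (5), and put
$$
\mathcal A_\Pi=\partial_\theta\,\xi(t;\Pi,\theta)\big|_{\theta=0}.
$$
This derivative comes from a linear variational equation whose coefficients are continuous in time and $\Pi$. So $\mathcal A_\Pi$ is continuous in $\Pi$.

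By (5), the error vanishes identically when $\theta=0$. Take $X\in E_\Pi$, apply (11) with $\theta=\varepsilon X$ and $\theta'=0$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. The result is
$$
\|X\|\le K\|\mathcal A_\Pi X\|+KC\exp(-\lambda t)\|X\|.
$$
Hence $\mathcal A_\Pi$ is injective on $E_\Pi$, and $d\ge N$.

**Step 2: sufficiency.** Take a family from Definition 2 with $d=N$. With $\mathcal P_\Pi X=\Pi X$, put
$$
\mathcal J_\Pi=\mathcal A_\Pi\mathcal P_\Pi\big(\mathcal P_\Pi\mathcal A_\Pi^*\mathcal A_\Pi\mathcal P_\Pi+I-\mathcal P_\Pi\big)^{-1/2}.
$$
This family is continuous, and $\mathcal J_\Pi$ is isometric on $E_\Pi$. By Tietze's theorem, extend $\Pi\mapsto\mathcal J_\Pi$ to a bounded continuous map on all symmetric $p\times p$ matrices.

As the filter state, use the extended regressor
$$
\dot\varphi=-\varphi+\Psi\Psi^\top,\qquad\varphi(0)=0,
$$
which is uniformly bounded. Let $\mu=\alpha\exp(-T)$ and $\chi(s)=\min\{1,\max\{s,0\}/\mu\}$. The matrix function $\chi(\varphi)$ is continuous in $\varphi$. For $t\ge T$, condition (1) gives $\varphi=\Pi\varphi\Pi\ge\mu\Pi$, so $\chi(\varphi(t))=\Pi$.

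Apply (6) with $\mathcal A=\mathcal J_{\chi(\varphi)}$ and $\xi(0)=0$. This controller is time-invariant and linear in $(\xi,e)$ with continuous coefficients, so it is differentiable. On $[0,T]$ the closed loop is linear in $(e,\xi,\theta)$ with uniformly bounded coefficients. Hence $\|e\|+\|\xi\|\le C_1(\|e(0)\|+\|\theta\|)$ there, with a common $C_1$. From time $T$ on, Proposition 1 applies with $c_1=c_2=1$. This proves G2.

**Step 3: rank one.** For $\Psi\ne0$, use (6) with $\mathcal A=\mathcal J_{\Psi\Psi^\top/\|\Psi\|^2}$. For $\Psi=0$, set $v=0$ and $\dot\xi=0$. Both right-hand sides are linear in $(\xi,e)$, with coefficients of size $O(\|\Psi\|)$ near $\Psi=0$. The coefficients are thus continuous, and the controller is differentiable and filter-free.

On a signal from $\mathcal S_1$ with projector $\Pi$, its values of $v$ and $\dot\xi$ agree with those of (6) for the constant map $\mathcal J_\Pi$. With $\xi(0)=0$, it therefore achieves G2 and yields (A1) with $G=I$ and $Z(0)=-\Pi\theta$. The full gradient law yields the same initial value problem, so $e$ and $v$ coincide. ∎

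*Proof of Theorem 3.* Theorem 1 gives $d_{exp}\le D$.

**Step 1: an odd map.** Let a Lipschitz controller with $d$ parameters achieve G1. The points of $S(E)$ are pairs $(\Pi,X)$ with $X\in E_\Pi$ and $\|X\|=1$. In the notation of the previous proof, define
$$
F(\Pi,X)=\xi(t;\Pi,\theta_{max}X)-\xi(t;\Pi,-\theta_{max}X)\in\mathbb R^d. \tag{A3}
$$
This map is continuous, and it is odd in $X$. By G1, the error term in (11) tends to zero uniformly. So for large $t$ we have $K\|F\|\ge\theta_{max}$, and $F$ has no zeros.

**Step 2: characteristic classes.** The map $F/\|F\|$ induces a map $\mathbb P(E)\to\mathbb{RP}^{d-1}$. It pulls the cover $S^{d-1}\to\mathbb{RP}^{d-1}$ back to $S(E)\to\mathbb P(E)$. Hence $y^d=0$.

Let $a_j$ be the coefficient of $y^{b-1}$ in the expansion of $y^{b-1+j}$ in the basis of Fact I. Then $a_0=1$, and $a_j=0$ for $1-b\le j<0$. Multiplying the relation of Fact I by $y^{j-1}$ gives $\sum_iw_i(E)a_{j-i}=0$ for $j\ge1$. Thus $\sum_{j\ge0}a_j=w(E)^{-1}$. Since $a_j\neq0$ implies $y^{b-1+j}\neq0$,
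$$
a_j\ne0\quad\Longrightarrow\quad d\ge rm+j. \tag{A4}
$$

Applying the product rule of Fact II $m$ times gives
$$
w(E)^{-1}=\Big(\sum_j\sigma_{(j)}\Big)^m=\sum_\nu s_\nu(m)\,\sigma_\nu. \tag{A5}
$$
Here $s_\nu(m)$ counts fillings of $\nu$ by $1,\dots,m$ that increase weakly along rows and strictly down columns. The entry in a box records the factor that added it.

**Step 3: the lower bounds in (a) and (b).** Let $m\le r$. The rectangle with $m$ rows and $p-r$ columns has exactly one filling. By (A4) and (A5), $d\ge rm+m(p-r)=pm$, which proves (a).

Let $m>r$. Taking $j=0$ in (A4) gives $d\ge rm$. Restricting $F$ to matrices whose last $m-r$ columns vanish, and using the case just treated, gives $d\ge rp$.

Now put $q=r(p-r)$. The only diagram of degree $q$ is the full $r\times(p-r)$ rectangle. By the hook-content formula [23, Corollary 7.21.4], it has $\Delta$ fillings. Thus $a_q\ne0$ exactly when $\Delta$ is odd. In that case $d\ge rm+q=D$.

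**Step 4: even $\Delta$.** We show that $N\le D-1$, after which Theorem 2 completes (b). If $q=1$, the base is a circle and $w_1(E)=a_1=0$. So $E$ is trivial and $N=D-1$.

Let $q\ge2$. Choose a bundle $E'$ of rank $b'>q$ with $E\oplus E'$ trivial. Then $w_q(E')=a_q=0$. For even $q$, Fact III gives $o_q=0$.

For odd $q$, the class $o_q$ lies in the top cohomology of a closed connected manifold with twisted integer coefficients. This group is $\mathbb Z$ or $\mathbb Z_2$. In the first case $2o_q=0$ forces $o_q=0$. In the second, reduction modulo 2 is an isomorphism, so again $o_q=0$.

Consequently $E'$ is the sum of a trivial bundle and a bundle $E''$ of rank $q-1$. The bundle $E\oplus E''$ is stably trivial, and its rank $rm+q-1$ exceeds $q$ because $m>r$. By Fact III it is trivial. Hence $N\le rm+q-1=D-1$.

**Step 5: rank one.** Here $\mathbb G_1=\mathbb{RP}^{p-1}$. If $p\le\rho(m)$, the bilinear map of Fact V defines a linear map by $\mathcal A(sz^\top)=h(s,z)$. It is injective on each $E_\Pi$, so $N=m$. Conversely, $N=m$ makes $E$ trivial, and Fact V gives $p\le\rho(m)$. With Theorem 2, this proves (d). Since $\rho(p)=p$ for $p=2,4,8$, and $d_{uni}\ge m$, it also proves (c) for these values.

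Let $p=m\notin\{2,4,8\}$. The bundle $E$ is the sum of the tangent bundle of $\mathbb{RP}^{p-1}$ and a trivial line bundle [18, Theorem 4.5]. The differential of an immersion therefore gives $N\le\iota(p)+1$.

In the other direction, take $F$ from (A3) with $d=d_{uni}$. For unit vectors $s,c$, put $h(s,c)=F(ss^\top,sc^\top)$. This map has no zeros and is odd in each argument. Its homogeneous extension is nonsingular, so Fact IV gives $d_{uni}\ge\iota(p)+1$. Since $d_{uni}\le d_{exp}=N$, (c) follows. ∎
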